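# Random Mixtures Are Bad Instances for k-Means++

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunsch and Röglin constructed carefully tuned instances on which k-means++ reaches the ratio $\delta\ln k$, $\delta<2/3$, only with exponentially small probability. We show that such behavior is typical. We place $k$ small clusters of equal cardinality and essentially arbitrary shape around independent Gaussian means in $\mathbb R^d$. If $d/\ln k\to\infty$ and the cluster spread is suitable, the ratio $\delta\ln k$ is reached with probability at most $\exp(-k^{1-\delta/2-o(1)})$, for any fixed $\delta<2$. The constant 2 is optimal. In fixed dimension no tuning is needed: over a polynomially wide range of spreads, the ratio concentrates at $d+2$. For cluster spreads polynomially far from both ends of this range, Lloyd's method then lowers it to $d/2+1$ and no further.

## 1 Introduction

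For a finite set $X\subseteq\mathbb R^d$, the *k-means problem* asks for $k$ centers that minimize the potential $\Phi=\sum_{x\in X}D^2(x)$, where $D(x)$ is the distance from $x$ to its nearest center. The standard heuristic is Lloyd's method. One iteration assigns every point to its nearest center and moves every center to the centroid of its points. A center without points stays in place. The outcome depends on the initial centers, which are commonly chosen by the k-means++ rule of Arthur and Vassilvitskii [1]:

1. Draw the first center uniformly from $X$.
2. Until there are $k$ centers, draw a further center $x\in X$ with probability proportional to $D^2(x)$.

The *ratio* of a run is its potential divided by the optimal potential.

**Previous work.** The expected ratio is $O(\log k)$, and this order is tight [1]. The upper bound was improved in [9] and [8], and Reddy [11] showed that the worst expected ratio is $2\ln k+O(1)$.

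A large expectation does not rule out success after a few restarts. Brunsch and Röglin [5] ruled it out with equidistant regular simplices in dimension $\Theta(k^2)$, whose separation is tuned to the target ratio. They bound the probability of ratio $\delta\ln k$ by $\exp(-k^{1-3\delta/2-o(1)})$ for $\delta<2/3$, and that of ratio $o(\log k)$ by $\exp(-k^{1-o(1)})$. Bhattacharya, Jaiswal, and Ailon [4] obtained a planar construction with $1-120\delta$ in place of $1-3\delta/2$. A high-probability bound for seeding with additional centers appears in [9, Theorem C.2]. Awasthi et al. [2, Appendix E] arrange separated balls so that k-means++ fails to recover them. Guarantees in terms of the shapes of the clusters are studied in [3].

These bad instances place their clusters deliberately. They leave open whether the failure also occurs when nobody chooses the positions.

**Our contribution.** We prove that it does, and we determine the ratio that k-means++ attains.

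A *$(\sigma,B)$-mixture* with means $\mu_1,\dots,\mu_k$ is a union of disjoint sets $C_1,\dots,C_k\subseteq\mathbb R^d$ of a common size $n\ge2$, such that

- the squared distance from a point to the centroid of its cluster $C_i$, averaged over all points, is $\sigma^2$, and
- every point of $C_i$ is within distance $\sqrt B\,\sigma$ of $\mu_i$.

We call $\sigma$ the *spread*. Throughout, the means are independent standard Gaussian vectors. The clusters may be chosen after the means are known.

**Theorem 1.** *Fix $B\ge1$. In each of the following cases there is a spread $\sigma=\sigma(k)$ such that, with probability $1-o(1)$ over the means, the stated bound holds on every $(\sigma,B)$-mixture.*

1. *If $\delta\in(0,2)$ is fixed and $d/\ln k\to\infty$, then k-means++ has ratio at most $\delta\ln k$ with probability at most $\exp(-k^{1-\delta/2-o(1)})$.*
2. *If $\varepsilon\in(0,1)$ is fixed and $d=o(\log k)$, then k-means++ has ratio at most $(1-\varepsilon)(d+2)$ with probability at most $\exp(-k\,e^{-O(d)})$.*

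This implies both parts of the theorem in [5]. For a constant target ratio $r$, every fixed dimension $d>r-2$ gives the bound $e^{-\Omega(k)}$. The constant 2 in the first part cannot be increased on any instance: by [11] and Markov's inequality, a ratio $\delta\ln k$ with $\delta>2$ is reached with probability at least $1-2/\delta-o(1)$.

Theorem 1 follows from two concentration results. In both, $m$ turns out to be approximately the number of clusters that receive no center.

**Theorem 2 (low dimension).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m$ be the positive solution of*
$$m=\binom k2\Big(1+\frac{2m}{k\sigma^2}\Big)^{-d/2},$$
*and assume $C\le m\le k/(B^2C^d)$. With probability at least $1-C/m$ over the means, every $(\sigma,B)$-mixture satisfies*
$$\Pr[\text{ratio}\notin(1\pm\varepsilon)(d+2)]\le e^{-cm}\qquad\text{and}\qquad\Pr[\text{ratio}\le2+\varepsilon]\ge e^{-Cm}.$$

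For fixed $d$ and $B$, the theorem covers all spreads with $k^{-1/2-2/d}\ll\sigma\ll k^{-1/d}$, and there $m\sim\frac k2(k\sigma^d)^{2/(d+2)}$. The ratio tends to $d+2$ throughout this range. Reaching a fixed ratio strictly between $2$ and $d+2$ takes $e^{\Theta(m)}$ restarts.

**Theorem 3 (high dimension).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m$ be the positive solution of $m=k\exp(-dm/(k\sigma^2))$, and assume $d\ge C\ln k$ and $C\le m\le k/(2B)^C$. With probability at least $1-1/k$ over the means, every $(\sigma,B)$-mixture satisfies*
$$\Pr[\text{ratio}\notin(1\pm\varepsilon)\,2\ln(k/m)]\le e^{-cm}\qquad\text{and}\qquad\Pr[\text{ratio}\le2+\varepsilon]\ge e^{-Cm}.$$

In fixed dimension we can also follow the algorithm beyond the seeding.

**Theorem 4 (after Lloyd's method).** *Fix $d$ and $\alpha,\varepsilon\in(0,1)$. There is $c>0$ such that the following holds if $B=k^{o(1)}$ and the number $m$ of Theorem 2 is $k^{\alpha+o(1)}$. With probability $1-o(1)$ over the means, on every $(\sigma,B)$-mixture, a run of k-means++ followed by Lloyd's method has, with probability at least $1-\exp(-k^c)$, ratio in $(1\pm\varepsilon)(d/2+1)$ after every positive number of iterations.*

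Gaussian noise fits the model. If the offsets of the points from their means are i.i.d. spherical Gaussians, then $B=O(1+\ln(kn)/d)$ with probability $1-o(1)$, and we may condition on the offsets. For fixed $d$, Theorems 2 and 4 also extend to means with any fixed bounded density, such as uniform means in a cube (Appendix B).

## 2 Construction and Analysis of Random Instances

### 2.1 Construction

Fix a $(\sigma,B)$-mixture and give each point weight $1/n$, which changes neither the algorithm nor its ratio. Put
$$s=\sqrt B\,\sigma,\qquad \rho_{ij}=\|\mu_i-\mu_j\|^2,\qquad \rho_i=\min_{j\ne i}\rho_{ij}.$$
Let $o_i\le s^2$ be the potential of $C_i$ with respect to its centroid. Then $\sum_io_i=k\sigma^2$, so the optimal potential satisfies $\mathrm{OPT}\le k\sigma^2$. For $x\in C_i$, $y\in C_j$ and $\eta\in(0,1)$,
$$(1-\eta)\rho_{ij}-4s^2/\eta\le(\sqrt{\rho_{ij}}-2s)_+^2\le\|x-y\|^2\le(\sqrt{\rho_{ij}}+2s)^2.\tag{1}$$

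Given $\varepsilon$, we choose a sufficiently small $\beta\le1/20$, and then a sufficiently large $C$. Constants in $O(\cdot)$ are absolute unless stated otherwise. An event is *overwhelming* if it fails with probability $O(e^{-cm})$, where $c>0$ depends only on $\beta$. Since $m\ge C$, the constant factor can be absorbed by decreasing $c$.

Define $t_0=m/(2k\sigma^2)$. The assumptions of Theorems 2 and 3 both give
$$B^2m\le k/C\qquad\text{and}\qquad s^2t_0=\frac{Bm}{2k}\le\frac1C.\tag{2}$$

### 2.2 Reduction to Independent Clocks

We run the seeding in continuous time. The first center is drawn at time 0. Afterwards each point $x$ becomes a center at rate $D^2(x)/n$, and we let the process continue beyond $k$ centers. Its first $k$ centers are distributed as those of k-means++.

As in [1, 6], a cluster is *covered* if it contains a center, and a center is *wasted* if its cluster was covered already. At time $t$, let

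- $u(t)$ be the number of uncovered clusters and $U(t)$ their potential,
- $Y(t)$ be the number of wasted centers and $H(t)$ the potential of the covered clusters.

Both $U$ and $\Phi=H+U$ are nonincreasing. There are $k-u(t)+Y(t)$ centers, so the $k$-th center arrives at the first time $\tau$ with $Y(\tau)=u(\tau)$. Hence
$$Y(t_-)<u(t_-)\ \text{ and }\ Y(t_+)\ge u(t_+)\quad\Longrightarrow\quad t_-<\tau\le t_+.\tag{3}$$

We use the random time-change construction of Markov chains [7, Chapter 6]. Exponential clocks also appear in the analysis of [11]. In every state, divide the possible next centers into *channels*. Each channel has an independent Poisson process of rate one, which is read at a speed equal to the channel's current total rate. When it rings, a point of the channel is drawn in proportion to its rate. Every such division produces the same process in law.

One channel will always consist of the covered clusters. If $\Pi$ is its Poisson process, then $Y(t)=\Pi(\int_0^tH)$. Every other channel rings at most once and is described by a standard exponential variable, its *clock*. Unless stated otherwise, each uncovered cluster $C_i$ is a channel, with clock $E_i$.

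Suppose that a channel with clock $E$ consists of a fixed set of clusters from time 0 on, and that its potential is at least $w$ while they are all uncovered. If they are all uncovered at time $t$, monotonicity of the potential gives
$$E>wt,\qquad\text{and their potential at time $t$ is at most }E/t.\tag{4}$$

### 2.3 How Many Centers Are Wasted?

In this section the means are fixed. We assume (2) and
$$\sum_ie^{-\beta t_0\rho_i/2}\le\beta^2k/B,\qquad\sum_ie^{-2t_0\rho_i}\le8m.\tag{5}$$

**Lemma 1.** *We have $\mathrm{OPT}\ge(1-2\beta)k\sigma^2$. It is overwhelming that $H(t)=(1\pm O(\beta))\,2k\sigma^2$ for all $t\in[\beta t_0,2t_0]$. For each fixed $t\in[t_0/2,2t_0]$, it is overwhelming that $Y(t)=2k\sigma^2t\pm O(\beta m)$.*

*Proof.* Call $C_i$ *lonely* if $\rho_i\ge s^2/\beta^2$, and let $q$ be the number of other clusters. By (2), each of those contributes at least $1/e$ to the first sum in (5). Thus $q\le\beta k/B$. Appendix A shows that $\mathrm{OPT}\ge k\sigma^2-2s^2q$, which proves the first claim.

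By (1) with $\eta=1/2$, (2) and (4), the number $u(\beta t_0)$ is at most a sum of independent indicators with mean at most $e\beta^2k/B$. By a Chernoff bound, $u(\beta t_0)\le\beta k/B$ is overwhelming.

On an uncovered lonely cluster, $D$ is at least $s/\beta-2s$ and varies by at most $2s$. Its first center is therefore uniform up to a factor $(1-2\beta)^{\pm2}$ in each probability. Let $V_i\le4s^2$ be the potential of $C_i$ with respect to this center. Centers in other clusters are more than $2s$ away, so the potential of $C_i$ remains $V_i$ until a center is wasted in it.

A uniform center gives expected potential $2o_i$. Given the past and the identity of the cluster being covered, the expectation $\bar V_i$ of $V_i$ is thus $(1\pm5\beta)\,2o_i$. Apply Azuma's maximal inequality to the lonely clusters in the order in which they are covered. Except with probability
$$2\exp\big(-\beta^2k/(32B^2)\big)\le2\exp(-\beta^2Cm/32),\tag{6}$$
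all partial sums of $V_i-\bar V_i$ have absolute value at most $\beta k\sigma^2$. Every covered cluster has potential at most $4s^2$. On this event, for all $t$,
$$(1-O(\beta))\,2k\sigma^2-4s^2\big(u(t)+Y(t)\big)\le H(t)\le(1+O(\beta))\,2k\sigma^2.\tag{7}$$

The upper bound and Poisson concentration make $Y(2t_0)\le5m\le\beta k/B$ overwhelming. The lower bound in (7) then gives the claim on $H$. Consequently $\int_0^tH=2k\sigma^2t\pm O(\beta m)$. Concentration of $\Pi$ at the two ends of this interval gives the claim on $Y$. ∎

**Lemma 2.** *The ratio is at most $2+O(\beta)$ with probability at least $e^{-Cm}$.*

*Proof.* Let $t'=t_0/\beta$ and $a_i=t'(\sqrt{\rho_i}-2s)_+^2$. By (4),
$$U(t')\le Z:=\frac1{t'}\sum_iE_i\mathbf 1[E_i>a_i].$$
The $i$-th term of the sum has expectation $(1+a_i)e^{-a_i}\le2e^{-a_i/2}$. By (1) and (2), $a_i/2\ge2t_0\rho_i-1$. Now (5) gives $\mathbf E Z=O(m/t')=O(\beta k\sigma^2)$.

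The event $Z\le2\,\mathbf EZ$ has probability at least $1/2$ and is independent of the event $\Pi(2m/\beta)=0$. By (6), both events and (7) hold together with probability at least $\frac14e^{-2m/\beta}\ge e^{-Cm}$. In that case no center is wasted up to time $t'$. There are then at most $k$ centers at time $t'$, and $\Phi(\tau)\le\Phi(t')\le(2+O(\beta))k\sigma^2$. The bound on $\mathrm{OPT}$ in Lemma 1 completes the proof. ∎

### 2.4 Analysis in Low Dimension

We prove Theorem 2. Almost all clusters that stay uncovered will belong to unusually close pairs, one member of which has a center. The proof counts these pairs and their potential.

Choose $\gamma\le1/4$ small in terms of $\varepsilon$, and $\beta$ small in terms of $\gamma$. Put
$$x_0=d/t_0,\qquad t_\pm=(1\pm\gamma/d)\,t_0,\qquad t_1=\big(1-\tfrac3{4d}\big)t_0.$$
Since $\mathbf Ee^{-t\rho_{12}}=(1+4t)^{-d/2}$, we have
$$M(t):=\mathbf E\sum_{i<j}e^{-t\rho_{ij}}=\binom k2(1+4t)^{-d/2},\qquad W(t):=\mathbf E\sum_{i<j}\frac{\rho_{ij}}{x_0}e^{-t\rho_{ij}}=\frac{2t_0M(t)}{1+4t}.$$
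The definition of $m$ says that $M(t_0)=m$. The upper bound on $m$ implies $1+4t_0\ge C^2$ and $s^2t_0\le C^{-d}$. It follows that $M(t_1)\le3m$ and
$$\begin{gathered}M(t_-)\ge(1+\gamma/3)m,\qquad M(t_+)\le(1-\gamma/3)m,\\ M(t_\pm)=(1\pm O(\gamma))m,\qquad W(t_\pm)=(1\pm O(\gamma))m/2.\end{gathered}\tag{8}$$

Call $\{i,j\}$ a *twin* if $\rho_{ij}\le x_0/\beta$ and every other mean has squared distance more than $\omega:=x_0/\beta^2$ from both $\mu_i$ and $\mu_j$. Twins are disjoint. Clusters that belong to no twin are *singles*.

Appendix B shows that, with probability at least $1-C/m$, the means satisfy (5) and
$$\sum_{i<j}e^{-t_1\rho_{ij}}\le4m,\qquad\sum_{\{i,j\}\text{ not a twin}}e^{-t_1\rho_{ij}}=O(\beta m),\tag{9}$$
$$\sum_{\text{twins}}e^{-t\rho_{ij}}=M(t)\pm O(\beta m),\qquad\sum_{\text{twins}}\frac{\rho_{ij}}{x_0}e^{-t\rho_{ij}}=W(t)\pm O(\beta m)\qquad(t=t_\pm).\tag{10}$$
Fix such means.

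**Lemma 3.** *For $t=t_\pm$, it is overwhelming that $u(t)=M(t)\pm O(\beta m)$ and $U(t)/x_0=W(t)\pm O(\beta m)$.*

*Proof.* Each single keeps its channel. A twin with squared distance $\rho$ gets two channels.

- The first, with clock $E$, consists of both clusters while neither is covered. We then call the twin *untouched*. By (1), each of its clusters has potential at least $\omega/2$.
- The second, with clock $E'$, consists of the uncovered cluster while exactly one is covered. By (1), its potential differs from $\rho$ by at most $4s\sqrt\rho+4s^2\le\beta/t_0$. Here we use $\rho\le d/(\beta t_0)$ and $s^2t_0\le C^{-d}$.

*Lower bounds.* If $E'>t\rho+2\beta$, the second channel has not rung by time $t$. The twin then has an uncovered cluster of potential at least $(\rho-\beta/t_0)_+$. These events are independent for different twins and have probability $e^{-t\rho-2\beta}$. The resulting contributions to $u(t)$ and $U(t)/x_0$ are bounded by $O(1/\beta)$. Chernoff bounds and (10) give both lower bounds.

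*Twins with exactly one covered cluster.* A twin stays untouched for at most $E/\omega$ time units. If exactly one of its clusters is covered at time $t$, then
$$E'>(\rho-\beta/t_0)_+(t-E/\omega)\ge t\rho-2\beta-\beta E.$$
The events $E'>t\rho-2\beta-\beta E$ are independent for different twins and have probability at most
$$e^{-t\rho+2\beta}/(1-\beta).\tag{11}$$
Such a twin contributes $1$ to $u(t)$ and at most $\rho+\beta/t_0$ to $U(t)$. By Chernoff bounds and (10), these contributions obey the claimed upper bounds.

*Singles and untouched twins.* It remains to show that these contribute $O(\beta m)$ to $u(t)+U(t)/x_0$. By (4), each contributes at most
$$Z=2(1+E/d)\,\mathbf 1[E>wt],$$
where $w=(\sqrt{\rho_i}-2s)_+^2$ for a single $C_i$ and $w=\omega$ for a twin. With $\eta=1/(4d)$,
$$\mathbf Ee^{Z/8}-1\le e^{1/4}\int_{wt}^\infty e^{-(1-\eta)y}\,dy\le2e^{-(1-\eta)wt}.$$
We have $(1-\eta)^2t\ge t_1$. For a single, (1) therefore bounds the right-hand side by $4e^{-t_1\rho_i}$. For a twin it is at most $2e^{-t_1\omega}\le2\beta e^{-t_1\rho}$.

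A single and its nearest neighbor do not form a twin. By (9), all these bounds thus add up to $O(\beta m)$. Independence gives $\mathbf E\exp(\sum Z/8)\le e^{O(\beta m)}$, and by Markov's inequality $\sum Z=O(\beta m)$ is overwhelming. ∎

Since $\beta$ is small compared with $\gamma$, Lemmas 1 and 3 and (8) verify the premise of (3). Hence $\Phi(t_+)\le\Phi(\tau)\le\Phi(t_-)$ is overwhelming. As $x_0m/2=dk\sigma^2$, the same lemmas give
$$U(t_\pm)=(1\pm O(\gamma))\,dk\sigma^2,\qquad H(t_\pm)=(1\pm O(\gamma))\,2k\sigma^2.\tag{12}$$
Dividing by $\mathrm{OPT}=(1\pm2\beta)k\sigma^2$ yields the ratio $(1\pm O(\gamma))(d+2)$. Together with Lemma 2, this proves Theorem 2.

### 2.5 Analysis in High Dimension

We prove Theorem 3. Put $L=\ln(k/m)=2dt_0\ge C\ln(2B)$. Each $\rho_{ij}/2$ is chi-squared with $d$ degrees of freedom, so $\rho_{ij}\notin(1\pm\beta)2d$ has probability at most $2e^{-\beta^2d/8}$. With probability at least $1-1/k$ this happens for no pair. Then the sums in (5) are at most $ke^{-\beta L/4}$ and $ke^{-L}$, and (5) holds.

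By (1) and (2), every uncovered cluster has potential $(1\pm2\beta)2d$ at all times. Put $t_\pm=(1\pm4\beta)t_0$. The clocks $E_i$ bound $u(t_-)$ from below by a binomial variable with mean at least $(k-1)e^{-(1-2\beta)L}\ge4m$. They bound $u(t_+)$ from above by one with mean at most $ke^{-(1+\beta)L}\le m/4$. Thus $u(t_-)\ge2m$ and $u(t_+)\le m/2$ are overwhelming.

Lemma 1 gives $Y(t_\pm)=(1\pm O(\beta))m$. By (3), $u(\tau)=Y(\tau)=(1\pm O(\beta))m$, and so
$$\Phi(\tau)=(1\pm O(\beta))(2k\sigma^2+2dm)=(1\pm O(\beta))\,2Lk\sigma^2.$$
Lemmas 1 and 2 complete the proof of Theorem 3.

*Proof of Theorem 1.* In Theorems 2 and 3, any value $m\in(0,k)$ can be obtained by choosing $\sigma$. For the first part, apply Theorem 3 with $m=k^{1-\delta/(2-4\varepsilon)}$, and let $\varepsilon$ tend to zero sufficiently slowly. For the second, apply Theorem 2 with $\varepsilon/2$ and $m=k/(B^2C^d)$. ∎

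### 2.6 Does Lloyd's Method Help?

We prove Theorem 4, keeping the notation and the events of Section 2.4. Put $R=k^{a}\sqrt{x_0}$ with $a=(1-\alpha)/(2d)$. For fixed $d$ we have $x_0^{d/2}=\Theta(m/k^2)$, so
$$p:=kR^d=k^{-(1-\alpha)/2+o(1)}.$$
Choose a constant $J\ge2$ with $kp^{J-1}\to0$. Call two means *close* if their distance is at most $4^{2J}R$. The density of the means is bounded, so Markov's inequality shows that, with probability $1-o(1)$:

- (a) no mean is close to $J-1$ others;
- (b) at most $k\sqrt p$ means are close to another mean;
- (c) the sum of $e^{-t_1\rho_{ij}}$ over pairs with a member close to a third mean is at most $m\sqrt p$.

*Islands.* Start with the clusters as separate sets. Repeatedly merge two sets whose convex hulls have distance at most $R$ plus the larger of their diameters. Since $2s\le R$, induction shows that a set made of $j$ clusters has diameter at most $4^jR$. The first set with at least $J$ clusters would have at most $2J-2$ of them, contradicting (a).

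Call the final sets *islands*. The means within an island are pairwise close, and for large $k$ every twin lies within one island.

An island without a center has potential at least $R^2$. Except with probability $k\exp(-k^{2a}/2)$, every island therefore has a center at time $t_-<\tau$. Then each point is assigned to a center in the convex hull of its own island, and each center stays in that hull. By induction, Lloyd's method acts on the islands separately and increases the potential of none.

Call an island *plain* if it consists of one cluster or one twin and contains exactly one center at time $\tau$.

*Islands that are not plain.* By (b), they contain at most $k\sqrt p+Y(\tau)=o(k/B)$ clusters. The potential of their covered clusters and the sum of their $o_i$ are thus $o(k\sigma^2)$. Their uncovered clusters are of three kinds.

- Singles, and members of twins untouched at time $t_-$, have total potential $O(\beta mx_0)$ by the proof of Lemma 3.
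- Among the remaining twins, consider those that share their island with a third cluster. By (c), (11) and a Chernoff bound, it is overwhelming that at most $\beta^2m$ of them have an uncovered cluster.
- Any other twin in question contains a wasted center. By (9), there are at most $4me^{d/\beta}$ twins, and each wastes centers at rate at most $8s^2$. Up to time $2t_0$, the number of these centers is dominated by a Poisson variable with mean $o(m)$. It is overwhelming that this number is at most $\beta^2m$.

A cluster of the last two kinds has potential at most $2x_0/\beta$. Altogether, the islands that are not plain have potential $O(\beta mx_0)=O(\beta dk\sigma^2)$, before and after any number of iterations.

*Plain islands.* From the first iteration on, the center is the centroid of the island. A lone cluster $C_i$ then has potential $o_i$. A twin has potential $o_i+o_j+\frac12(\rho_{ij}\pm\beta/t_0)$, whereas it contributed $\rho_{ij}\pm\beta/t_0$ to $U(\tau)$.

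There are at most $u(\tau)=O(m)$ plain twins. By (12) and the preceding bound, they contribute $(1\pm O(\gamma))\,dk\sigma^2$ to $U(\tau)$. After any positive number of iterations, the total potential is therefore $(1\pm O(\gamma))(1+d/2)k\sigma^2$. The failure probability is $O(e^{-cm})+k\exp(-k^{2a}/2)$, which proves Theorem 4.

## 3 Conclusion

Small clusters of equal cardinality around random means already force k-means++ to miss good solutions with all but exponentially small probability. Within the ranges of Theorems 2 and 3, its ratio is about $d+2$ in low dimension and about $2\ln(k/m)$ in high dimension. The value $d+2$ has a simple origin. The covered clusters pay twice the optimum, and the missed members of close pairs pay $d$ times the optimum.

We have not determined the ratio for dimensions between the two ranges. It also remains open whether the failure probability in Theorem 4 can be lowered to $e^{-\Omega(m)}$, and what Lloyd's method achieves on these instances when $d$ grows with $k$.

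## A The Optimal Potential

Consider any $k$ centers. The balls of radius $3s$ around the means of the lonely clusters are disjoint. Let $N_0$ of them contain no center and $N_2$ contain at least two. Counting centers gives $N_2\le N_0+q$.

If the ball of $C_i$ is empty, then $C_i$ pays at least $4s^2\ge o_i+s^2$.

If it contains exactly one center $z$, let $z'$ be the projection of $z$ onto the ball of radius $s$ around $\mu_i$. Each $x\in C_i$ satisfies $\|x-z'\|\le\min\{\|x-z\|,2s\}\le D(x)$, so $C_i$ pays at least $o_i$.

Every other cluster pays at least $0\ge o_i-s^2$. The total is at least $k\sigma^2+s^2(N_0-N_2-q)\ge k\sigma^2-2s^2q$.

## B Inequalities (5), (9) and (10)

We use the usual second-moment argument for geometric subgraph counts [10]. For a standard Gaussian $\mu$, any $z\in\mathbb R^d$ and any $\theta\ge\beta t_0/2$,
$$k\,\mathbf Ee^{-\theta\|\mu-z\|^2}\le k(1+2\theta)^{-d/2}\le(4/\beta)^{d/2}\,\frac{2m}{k-1}\le\beta e^{-d/\beta^2}.\tag{13}$$
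The last step uses $m\le k/C^d$. Since $\mathbf 1[\rho\le\omega]\le e^{d/\beta^2}e^{-t_0\rho}$, we also get $k\Pr[\|\mu-z\|^2\le\omega]\le\beta$. Moreover, $t_\pm-t_1\ge1/(2x_0)$ implies
$$\max\{1,\rho/x_0\}\,e^{-t_\pm\rho}\le e^{-t_1\rho}.\tag{14}$$

The second sum in (9) is at most $S_1+S_2$, where
$$S_1=\sum_{i<j}e^{-t_1\rho_{ij}}\mathbf 1[\rho_{ij}>x_0/\beta],\qquad S_2=\sum_{i,j,l\text{ distinct}}e^{-t_1\rho_{ij}}\mathbf 1[\rho_{il}\le\omega].$$
We have $\mathbf ES_1\le\beta W(t_1)=O(\beta m)$ and $\mathbf ES_2\le2\beta M(t_1)=O(\beta m)$. The first sum in (5) is at most $S_3=\sum_{i\ne j}e^{-\beta t_0\rho_{ij}/2}$, and
$$\mathbf ES_3\le2m(2/\beta)^{d/2}\le\beta^2k/(2B).$$

Let $S$ be one of $S_1,S_2,S_3$, or one of the sums whose expectations are $M(t_1)$, $M(t_\pm)$ and $W(t_\pm)$. We claim that $\operatorname{Var}S=O(\mathbf ES)$. All terms lie in $[0,1]$, and terms with disjoint indices are independent. Condition on the means in one term. For each of the constantly many ways in which another term can overlap it, integrate out the new means one at a time. By (13) and (14), summing over each new index gives a factor of at most 1. The overlapping terms thus have conditional expectation $O(1)$ in total, which proves the claim.

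By Chebyshev's inequality, except with probability $O(1/(\beta^2m))\le C/m$, we have $S_3\le\beta^2k/B$ and all the other sums are within $\beta m$ of their expectations. This gives (9) and the first part of (5). The second part of (5) follows from the first part of (9). By (14), deleting the pairs that are not twins changes the sums for $t_\pm$ by $O(\beta m)$, which gives (10).

**Other densities.** Fix $d$ and a bounded density $f$ for the means. Put $\psi(t)=\mathbf Ee^{-t\rho_{12}}$, and define $m$ by $m=\binom k2\psi(m/(2k\sigma^2))$. The density of $\mu_1-\mu_2$ is bounded and continuous, with value $\int f^2>0$ at the origin. Hence, as $t\to\infty$,
$$\psi(t)\sim(\pi/t)^{d/2}\int f^2\qquad\text{and}\qquad-t\psi'(t)\sim\tfrac d2\psi(t).$$
Also $\mathbf Ee^{-\theta\|\mu-z\|^2}\le\|f\|_\infty(\pi/\theta)^{d/2}$. Since $t_0$ is large when $C$ is large, these facts give (8), the final bound in (13), and the required bounds on all expectations above. They also give the estimates (a) to (c) of Section 2.6. Nothing else in the proofs of Theorems 2 and 4 depends on the distribution. Both therefore hold for $f$, with constants that may depend on $d$ and $f$.
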